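\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\Cov}{Cov}
\newcommand{\const}{\mathrm{const}}

\title{Recovering a birth-death process from its two-type catastrophes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A non-explosive birth-death process is sent to $0$ and to $1$ by two types of catastrophes, both of positive rate. Only the times of the effective catastrophes are recorded. We prove that the stationary joint law of two consecutive gaps in this record determines both catastrophe rates and all birth and death rates. With one type of catastrophe this is false. We then find how much can be learned from $N$ gaps, given a priori bounds on the catastrophe rates and on the spectrum. If the true birth and death rates converge to positive limits and the true spectrum lies strictly below its bound, the rates can be recovered up to level $(c_*+o(1))\log N$ and no further. Up to level $c\log N$, where $0<c<c_*$, the best possible precision is $N^{-\rho(c)+o(1)}$. Both $c_*$ and $\rho$ are expressed by elliptic integrals, and recording the types improves neither.
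\end{abstract}

\noindent{\small AMS subject classification: Primary 60J27; Secondary 62M05, 42C05.}

\section{Introduction}

Birth-death processes with catastrophes describe populations and queues that usually move by single steps and occasionally collapse; see Brockwell, Gani and Resnick~\cite{BGR} and Economou and Fakinos~\cite{EF}. For general birth and death rates, Di Crescenzo et al.~\cite{DGNR} found the law of the time of the first \emph{effective} catastrophe, that is, the first one which changes the state. Li~\cite{Li} allowed two types of catastrophes, leaving no survivor and one survivor respectively, and computed the joint law of the time and type of the first effective one. Kataria and Pote~\cite{KP} studied time-changed processes with catastrophes.

These works pass from the rates to the catastrophes. Often, however, the collapses are what is on record, and the rates are unknown. Several inverse problems of this kind have been solved. By Karlin and McGregor~\cite{KM}, the return probability to $0$ determines a birth-death process. Bal and Chou~\cite{BC}, de la Pe\~na, Gzyl and McDonald~\cite{PGM} and Newton and Vega Coso~\cite{NV} reconstructed diffusions or chains from exit data with known starting points. Yamato and Yano~\cite{YY} recovered the initial law when the rates are known. When one sees only the event times of a hidden chain, uniqueness can fail even with two states \cite{Ry,RLW}.

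Less is known about finite data. Using harmonic measure, Bal and Chou~\cite{BC} concluded that data of accuracy $\varepsilon$ yield a number of eigenvalues of order $|\log\varepsilon|$. Sharp exponents are known for extrapolating analytic and completely monotone functions; see Trefethen~\cite{Tr} and Brown and Grabovsky~\cite{BG}. We know of no earlier result giving the exact constant for the number of transition rates that can be recovered.

In this paper we study the inverse problem for the model of \cite{Li}, with neither the population size nor the types observed. Section 2 shows that, when both types are present, the stationary law of two consecutive gaps between effective catastrophes determines every non-explosive model. It also shows that one type is not enough. Section 3 treats a record of $N$ gaps, under a priori bounds on the catastrophe rates and the spectrum. For models whose rates have positive limits and whose spectrum is strictly below its bound, we find the exact depth $c_*\log N$ up to which a uniformly valid confidence set can locate the rates. We also find the exact exponent of its width at each smaller depth. In this setting, reaching level $n$ takes $e^{(1/c_*+o(1))n}$ observations, and always $e^{1/c_*}>e^{2\sqrt2\pi}>7228$.

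The proofs use classical tools: rational functions built from a condenser potential \cite{ST}, the insertion of a point mass into an orthogonality measure \cite{Ne}, and Le Cam's two-point method \cite{Ts}. We now fix the model.

\begin{definition}\label{def}
Let $\hat Q$ be a non-explosive birth-death $q$-matrix on $\{0,1,2,\dots\}$ with birth rates $\lambda_n>0$ $(n\ge0)$, death rates $\mu_n>0$ $(n\ge1)$ and $\mu_0=0$. For $i=0,1$, catastrophes of type $i$ arrive in independent Poisson streams of rate $\alpha_i$ and move the process to state $i$. Such a catastrophe is \emph{effective} if the state just before it is not $i$. We write $\alpha=\alpha_0$, $\beta=\alpha_1$ and $\gamma=\alpha+\beta$, and call $Q=(\alpha,\beta,\hat Q)$ a \emph{model}. Except in Theorem~\ref{th:one}, we assume $\alpha,\beta>0$.

Let $I_0,I_1,\dots$ be the types of the successive effective catastrophes and $T_1,T_2,\dots$ the gaps between them. Then $(I_k,T_k)$ is a Markov renewal sequence, and $(I_k)$ is an irreducible chain on $\{0,1\}$. We give $I_0$ the stationary law $(\xi_0,\xi_1)$ of this chain.
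\end{definition}

\begin{remark}\label{rem:KM}
Let $\hat p_{j,n}(t)$ and $\hat\pi_{j,n}(u)$ be the transition function and resolvent of $\hat Q$. We recall some facts from \cite{KM,Ch}. There is a probability measure $\psi$ on $[0,\infty)$, the \emph{spectral measure}, with $\hat p_{0,0}(t)=\int e^{-xt}\psi(dx)$ and
\begin{equation}\label{KM}
\hat\Pi(u):=(\hat\pi_{j,i}(u))_{j,i=0,1}=\int\frac{V(x)}{u+x}\psi(dx),\qquad
V(x)=\begin{pmatrix}1&\frac{\lambda_0-x}{\mu_1}\\[2pt] \frac{\lambda_0-x}{\lambda_0}&\frac{(\lambda_0-x)^2}{\lambda_0\mu_1}\end{pmatrix}.
\end{equation}
For $l=0,1$, let $\nu_{2n+l}$ be the minimum of $\int x^lP^2d\psi$ over real monic polynomials $P$ of degree $n$. Then
\begin{equation}\label{nu}
\lambda_n=\nu_{2n+1}/\nu_{2n},\qquad \mu_{n+1}=\nu_{2n+2}/\nu_{2n+1}.
\end{equation}
Conversely, every probability measure on $[0,\infty)$ with bounded infinite support is the spectral measure of the rates given by \eqref{nu}, and these rates are bounded.
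\end{remark}

Quantities belonging to a second model $\tilde Q$ carry a tilde. Thus $\tilde\Pi$ and $\tilde\pi_{0,0}$ are its versions of $\hat\Pi$ and $\hat\pi_{0,0}$.

\section{Two consecutive gaps between effective catastrophes}

Effective catastrophes occur in state $n$ at rate $\kappa_n$, where $\kappa=(\beta,\alpha,\gamma,\gamma,\dots)$. The process killed at the first of them has $q$-matrix $L=\hat Q-\operatorname{diag}\kappa$. Denote its transition function by $H(t)=(h_{j,n}(t))$. For a bounded vector $f$, the backward equation $(Hf)'=LHf$ holds. Since $L$ is tridiagonal, each component of $H(t)f$ is smooth, and the $k$th derivative at $0$ is $L^kf$.

Starting from $j$, the probability of no effective catastrophe by time $t$ is $S_j(t)=\sum_nh_{j,n}(t)$. The joint density of the time $t$ and type $i$ of the first one is
\begin{equation}\label{dens}
d_{j,i}(t)=\alpha_i\big(S_j(t)-h_{j,i}(t)\big).
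\end{equation}
Put $a_i(s)=P(T_1>s,I_1=i)=\sum_{j=0,1}\xi_j\int_s^\infty d_{j,i}(t)dt$. Then
\begin{equation}\label{G}
G(s,t):=P(T_1>s,T_2>t)=a_0(s)S_0(t)+a_1(s)S_1(t),
\end{equation}
and \eqref{dens} gives
\begin{equation}\label{a}
a_i(0)=\xi_i,\quad a_0'(0)=-\alpha\xi_1,\quad a_1'(0)=-\beta\xi_0,\quad
a_0''(0)=\alpha\big[(\mu_1+\alpha)\xi_1-\lambda_0\xi_0\big].
\end{equation}
The tail exponent of the first effective catastrophe time is
\[
\theta=\sup\Big\{r:\int_0^\infty e^{rt}S_0(t)dt<\infty\Big\}.
\]
As $e^{-\gamma t}\le S_j(t)\le e^{-(\alpha\wedge\beta)t}$, we have $\alpha\wedge\beta\le\theta\le\gamma$. Let $A=\operatorname{diag}(\alpha,\beta)$ and define, for $j,i\in\{0,1\}$,
\[
Y_j(u)=\int_0^\infty e^{-(u-\gamma)t}S_j(t)dt,\qquad
\Phi_{j,i}(u)=\int_0^\infty e^{-(u-\gamma)t}h_{j,i}(t)dt .
\]
Formula \eqref{YPhi} below is a matrix form of the results in \cite[Section 3]{Li}.

\begin{lemma}\label{le:res}
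For $u>0$, the entries of $Y(u)$ and $\Phi(u)$ are all finite if $\hat\Pi(u)A$ has spectral radius less than $1$, and all infinite otherwise. In particular, they are finite for $u>\gamma-\theta$ and infinite for $0<u<\gamma-\theta$. Whenever $\re u>0$ and $Y(\re u)$ is finite,
\begin{gather}
Y(u)=u^{-1}(I-\hat\Pi(u)A)^{-1}\mathbf 1,\qquad \Phi(u)=(I-\hat\Pi(u)A)^{-1}\hat\Pi(u),\label{YPhi}\\
\hat\pi_{0,0}(u)\big[\alpha\mu_1Y_0(u)+\beta(u+\lambda_0)Y_1(u)\big]=\mu_1\big(Y_0(u)-u^{-1}\big)+\beta Y_1(u).\label{inv}
\end{gather}
\end{lemma}

\begin{proof}
Decompose according to the number $k$ of catastrophes in $[0,t]$, all of which must be ineffective. This gives $Y=u^{-1}\sum_k(\hat\Pi A)^k\mathbf 1$ and $\Phi=\sum_k(\hat\Pi A)^k\hat\Pi$. For $u>0$ the matrix $\hat\Pi A$ is positive, so the first assertion follows from the Perron--Frobenius theorem. For complex $u$ the series are dominated by those at $\re u$, which proves \eqref{YPhi}. Finally, insert the forward equation $\mu_1\hat\pi_{0,1}=(u+\lambda_0)\hat\pi_{0,0}-1$ into
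$Y_0=u^{-1}+\alpha\hat\pi_{0,0}Y_0+\beta\hat\pi_{0,1}Y_1$ to obtain \eqref{inv}.
\end{proof}

Since the types are hidden, $S_0$ and $S_1$ have to be extracted from the mixture \eqref{G}. The next two lemmas do this.

\begin{lemma}\label{le:ind}
The functions $S_0,S_1,S_2$ are linearly independent on $[0,1]$, and so are $a_0,a_1$.
\end{lemma}

\begin{proof}
Suppose that $yH(t)f=0$ on $[0,1]$, where $f$ is bounded and $y\neq0$ is a row vector whose last non-zero entry has index $k$. Let $e_0=(1,0,0,\dots)$. The last non-zero entry of $e_0L^n$ has index $n$. Hence $y=e_0P(L)$ for a polynomial $P$ of degree $k$, and the vectors $e_0L^n$ span all finitely supported rows. Differentiating at $t=0$ gives $e_0L^nP(L)f=0$ for every $n$. Therefore $P(L)f=0$.

A relation among $S_0,S_1,S_2$ would thus give one among $\mathbf 1$, $L\mathbf 1=-\kappa$ and $L^2\mathbf 1=-L\kappa$. There is none, because $\kappa_1\ne\kappa_2=\kappa_3$ while $(L\kappa)_3-(L\kappa)_2=\mu_2\beta\ne0$.

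If $c_0a_0+c_1a_1=0$ on $[0,1]$, differentiation gives $\xi H(t)f=0$, where $f_0=c_1\beta$, $f_1=c_0\alpha$ and $f_n=f_0+f_1$ for $n\ge2$. So $Lf$ is a multiple of $f$. From $f_2=f_3$ we get $0=(Lf)_3-(Lf)_2=\mu_2f_0$. Then $0=(Lf)_0=\lambda_0f_1$. Hence $c_0=c_1=0$.
\end{proof}

By Lemma~\ref{le:ind} we can fix continuous functions $\varphi_0,\varphi_1$ with $\int_0^1\varphi_la_i\,ds=\delta_{l,i}$. Then $S_l(t)=\int_0^1\varphi_l(s)G(s,t)ds$.

\begin{lemma}\label{le:stab}
Fix $Q$ and $b_0>0$. Let $\tilde Q$ be a model with $\tilde\alpha,\tilde\beta,\tilde\lambda_0,\tilde\lambda_1,\tilde\mu_1\le b_0$, and put
\[
\varepsilon=\|\tilde G-G\|_{C^2([0,1]^2)},\qquad U_l(t)=\int_0^1\varphi_l(s)\tilde G(s,t)ds .
\]
If $\varepsilon$ is small enough, then $(\tilde\alpha,\tilde\beta,\tilde\lambda_0,\tilde\mu_1)=(\alpha,\beta,\lambda_0,\mu_1)+O(\varepsilon)$ and, for $i=0,1$,
\begin{equation}\label{B}
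\tilde S_i=B_{i0}U_0+B_{i1}U_1\ \text{ on }[0,\infty),\qquad B_{il}=\delta_{i,l}+O(\varepsilon).
\end{equation}
The threshold for $\varepsilon$ and the implied constants do not depend on $\tilde Q$.
\end{lemma}

\begin{proof}
The functions $U_l$ lie in the span of $\tilde S_0,\tilde S_1$, and $U_l=S_l+O(\varepsilon)$ in $C^1[0,1]$. For small $\varepsilon$ they are therefore a basis of this span. This defines the numbers $B_{il}$, which are bounded because $0\le\tilde S_i\le1$. Consequently
\[
\tilde S_i=B_{i0}S_0+B_{i1}S_1+O(\varepsilon)\quad\text{in }C^1[0,1].
\]
At $t=0$ this gives $B_{i0}+B_{i1}=1+O(\varepsilon)$. By Lemma~\ref{le:ind}, in any relation that holds on $[0,1]$ up to $O(\varepsilon)$ we may compare the coefficients of $S_0,S_1,S_2$ up to $O(\varepsilon)$.

We do this first in the backward equation $\tilde S_0'=-(\tilde\lambda_0+\tilde\beta)\tilde S_0+\tilde\lambda_0\tilde S_1$, using
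\[
S_0'=-(\lambda_0+\beta)S_0+\lambda_0S_1,\qquad S_1'=\mu_1S_0-(\lambda_1+\mu_1+\alpha)S_1+\lambda_1S_2 .
\]
The coefficient of $S_2$ gives $B_{01}=O(\varepsilon)$. Hence $\tilde S_0=S_0+O(\varepsilon)$ and $\tilde\beta=-\tilde S_0'(0)=\beta+O(\varepsilon)$. The coefficient of $S_1$ gives $\tilde\lambda_0B_{11}=\lambda_0+O(\varepsilon)$.

Next compare the coefficients of $S_1$ in $G(0,\cdot)$ and $\partial_sG(0,\cdot)$ for the two models. By \eqref{G} and \eqref{a},
\[
\tilde\xi_1B_{11}=\xi_1+O(\varepsilon),\qquad \tilde\beta\tilde\xi_0B_{11}=\beta\xi_0+O(\varepsilon).
\]
Since $\xi$ and $\tilde\xi$ are probability vectors, $B_{11}=1+O(\varepsilon)$. This proves \eqref{B}. It also shows that $\tilde\lambda_0$, $\tilde\xi$ and $\tilde\alpha=-\tilde S_1'(0)$ are within $O(\varepsilon)$ of $\lambda_0$, $\xi$ and $\alpha$. Finally, the numbers $\tilde a_i''(0)$ are bounded, and the coefficient of $S_0$ in $\partial_s^2G(0,\cdot)$ gives $\tilde a_0''(0)=a_0''(0)+O(\varepsilon)$. By \eqref{a}, $\tilde\mu_1=\mu_1+O(\varepsilon)$.
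\end{proof}

\begin{theorem}\label{th:id}
Let $Q$ and $\tilde Q$ be non-explosive models, each with both catastrophe rates positive. If the stationary law of $(T_1,T_2)$ is the same for both, then $Q=\tilde Q$.
\end{theorem}

\begin{proof}
Apply Lemma~\ref{le:stab} with $\varepsilon=0$. The models have the same $\alpha,\beta,\lambda_0,\mu_1$, and $\tilde S_i=U_i=S_i$ for $i=0,1$. For $u>\gamma$ the bracket in \eqref{inv} is positive, so $\tilde\pi_{0,0}(u)=\hat\pi_{0,0}(u)$. Thus $\tilde\psi=\psi$, and \eqref{nu} shows that all the rates agree.
\end{proof}

The second type cannot be dispensed with. When $\beta=0$, which is the model of \cite{DGNR}, the gaps are independent with survival function $S_0$.

\begin{theorem}\label{th:one}
Let $\alpha>0=\beta$, and let $\hat Q$ be recurrent with bounded rates. For every $\tilde\alpha<\alpha$ close enough to $\alpha$, there is a model with catastrophe rates $(\tilde\alpha,0)$ under which the whole sequence $(T_k)$ has the same law.
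\end{theorem}

\begin{proof}
As in Lemma~\ref{le:res}, $Y_0=u^{-1}+\alpha\hat\pi_{0,0}Y_0$. With $u=s+\alpha$ and $s>0$, this reads
\begin{equation}\label{one}
\Big(\int_0^\infty e^{-st}S_0(t)dt\Big)^{-1}=s+\alpha\int\frac{x\,\psi(dx)}{s+\alpha+x}.
\end{equation}
By recurrence, $\alpha\hat\pi_{0,0}(\eta)\ge1$ when $\eta=\alpha-\tilde\alpha$ is small. The measure $\frac{\alpha x}{\tilde\alpha(x+\eta)}\psi(dx)$ then has mass $\frac{\alpha}{\tilde\alpha}(1-\eta\hat\pi_{0,0}(\eta))\le1$. Translate it to the right by $\eta$ and put the missing mass at $0$. By Remark~\ref{rem:KM}, the result $\tilde\psi$ is a spectral measure. The right side of \eqref{one} is the same for $(\tilde\alpha,\tilde\psi)$ as for $(\alpha,\psi)$.
\end{proof}

\section{The number of rates recoverable from a finite record}

Fix $b>1$ and $R>0$, and let $J=[0,R]$. Our a priori class $\mathcal P$ consists of all models with $\alpha,\beta\in[1/b,b]$ and $\supp\psi\subset J$. The second requirement holds if $\lambda_n+\mu_n\le R/2$ for all $n$, and it implies $\lambda_n+\mu_n\le R$. The distance between two models up to level $n$ is
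\[
D_n(Q,\tilde Q)=\max\Big\{\Big|\log\frac{\tilde\alpha}{\alpha}\Big|,\ \Big|\log\frac{\tilde\beta}{\beta}\Big|,\ \max_{0\le j\le n}\Big|\log\frac{\tilde\lambda_j}{\lambda_j}\Big|,\ \max_{1\le j\le n}\Big|\log\frac{\tilde\mu_j}{\mu_j}\Big|\Big\}.
\]
The competing models $\tilde Q$ range over all of $\mathcal P$. On the true model we impose the following condition, which is assumed in all the lemmas of this section.

\medskip
\noindent(C)\quad $Q\in\mathcal P$, \ $\lambda_n\to\lambda>0$, \ $\mu_n\to\mu>0$, \ and \ $\max\supp\psi<R$.
\medskip

Put
\[
e_\pm=(\sqrt\lambda\pm\sqrt\mu)^2,\qquad E=[e_-,e_+],\qquad \ell=\gamma-\frac\theta2,\qquad \mathsf k=\frac{e_-+\ell}{e_++\ell},
\]
and let $K=\int_0^{\pi/2}(1-\mathsf k^2\sin^2t)^{-1/2}dt$. For $x\ge e_+$ define
\begin{align*}
g(x)&=\int_{e_+}^x\frac{dy}{\sqrt{(y-e_-)(y-e_+)}},\\
w(x)&=\frac{e_++\ell}{K}\int_{e_+}^x\frac{dy}{\sqrt{(y-e_-)(y-e_+)(y+e_-+2\ell)(y+e_++2\ell)}}.
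\end{align*}
The constants in our results are
\begin{equation}\label{const}
c_*=\frac{w(R)}{4g(R)},\qquad \rho(c)=\max_{x\ge R}\Big(\frac{w(x)}2-2c\,g(x)\Big),\quad c>0.
\end{equation}
The ratio $w'/g'$ is strictly decreasing, hence so is $w/g$. Also $w(\infty)=1$. Therefore $\rho(c)>0$ exactly when $c<c_*$. The function $\rho$ is continuous, with $\rho(0+)=1/2$.

We need $g$ and $w$ in the complex plane; see \cite{ST} for the potential theory used. The function $g$ extends to the Green function of the complement of $E$ with pole at $\infty$, and $g=0$ on $E$. Let $\Omega=\{\re z>-\ell\}$, and write $y^*=-2\ell-y$ for the mirror image of a real $y$ in $\partial\Omega$. The real part of the integral defining $w$ is continuous on the Riemann sphere and harmonic off $E\cup E^*$. It equals $0$ on $E$, $1$ on $\partial\Omega\cup\{\infty\}$ and $2$ on $E^*$. Thus $w$ is a condenser potential:
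\begin{equation}\label{w}
w(z)=1+\int_E\log\Big|\frac{z-y}{z-y^*}\Big|\,\tau(dy)
\end{equation}
for a finite positive measure $\tau$ on $E$.

Under (C), the recurrence coefficients of the orthonormal polynomials of $\psi(dx)$, and those of $x\psi(dx)$, converge to $\lambda+\mu$ and $\sqrt{\lambda\mu}$. We use three standard consequences \cite{Ne,StT}. First, $\supp\psi$ consists of $E$ and at most countably many atoms, which have no accumulation point outside $E$. Second, for $l=0,1$ and all polynomials $P$ of degree at most $n$,
\begin{equation}\label{BW}
|P(z)|^2\le e^{2ng(z)+o(n)}\int x^l|P|^2d\psi\quad\text{uniformly on compact subsets of }\mathbb C.
\end{equation}
Third, the orthonormal polynomials $p_n$ of $\psi$ satisfy
\begin{equation}\label{ratio}
|p_{n+1}(z)/p_n(z)|\to e^{g(z)}\quad\text{locally uniformly off }[0,\max\supp\psi].
\end{equation}
Below, $\|\cdot\|$ is the norm of $L^2(\psi)$, and $m\to\infty$ is a real parameter which will be close to $\frac12\log N$.

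\begin{lemma}\label{le:rat}
There are points $y_1,\dots,y_M\in\supp\psi$, depending on $m$ and with $M=O(m)$, such that the function and the space
\[
r_m(z)=e^m\prod_{i=1}^M\frac{z-y_i}{z-y_i^*},\qquad
\mathcal R_m=\Big\{\frac{P(z)}{\prod_i(z-y_i^*)}:\ \deg P\le M+2\Big\}
\]
have the following properties.

{\rm(i)} $|r_m|\ge e^m$ on $\{\re z\le-\ell\}$, and $|r_m|\le e^{o(m)}$ uniformly on $\supp\psi$.

{\rm(ii)} $m^{-1}\log|r_m|\to w$ locally uniformly off $\supp\psi\cup(\supp\psi)^*$.

{\rm(iii)} Uniformly over $f\in\mathcal R_m$ with $\|f\|=1$, we have $\sup_{\supp\psi}|f|\le e^{o(m)}$, and $|f|\le e^{mw+o(m)}$ locally uniformly in $\Omega$.
\end{lemma}

\begin{proof}
Choose points of $E$ with $m^{-1}\sum_i\delta_{y_i}\to\tau$ weakly. Add to them the $\lfloor\sqrt m\rfloor$ points of $\supp\psi\setminus E$ farthest from $E$, or all of these points if there are fewer. The weak limit is unchanged, so \eqref{w} gives (ii).

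The first part of (i) holds because $|z-y_i|\ge|z-y_i^*|$ there. For the second, let $z_m$ maximize $|r_m|$ on $\supp\psi$. Since $z_m$ is not a zero of $r_m$, all limit points of $(z_m)$ lie in $E$. The kernel in \eqref{w} is upper semicontinuous on $J\times J$, and $w=0$ on $E$. Hence $\limsup m^{-1}\log|r_m(z_m)|\le0$.

For (iii), note first that $\sup_{\supp\psi}|P|\le e^{o(n)}\|P\|$ for polynomials of degree at most $n$. Indeed, \eqref{BW} applies on a small neighbourhood of $E$, and $|P(x)|\le\psi(\{x\})^{-1/2}\|P\|$ at the finitely many atoms outside it. Now fix $\delta>0$. By compactness there is $n_0$ such that each function $1/(x-y^*)$, $y\in J$, agrees on $J$ with a polynomial of degree at most $n_0$ up to a factor in $[e^{-\delta},e^\delta]$. So $f$ agrees on $J$, up to a factor in $[e^{-\delta M},e^{\delta M}]$, with a polynomial of degree at most $(n_0+1)M+2$. Thus $\sup_{\supp\psi}|f|\le e^{2\delta M+o(m)}$, which proves the first bound.

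Let $g(z,\zeta)$ be the Green function of the complement of $E$ with pole $\zeta$. The maximum principle gives
\[
\log|f(z)|\le\log\sup_E|f|+2g(z)+\sum_ig(z,y_i^*).
\]
The last sum divided by $m$ tends to $\int g(z,y^*)\tau(dy)$, locally uniformly in $\Omega$. This integral equals $w(z)$, since by \eqref{w} the difference is harmonic on the sphere off $E$ and vanishes on $E$.
\end{proof}

\begin{lemma}\label{le:path}
Let $c>0$ and $v=w-4cg$. Suppose that $z_0\in\Omega$, $\im z_0\ge0$ and $0<\eta<v(z_0)$. Then $z_0$ is joined to a point of $(-\ell,0)$ by a polygonal path in $\Omega$ on which $v>\eta$ and which, apart from its ends, lies in the open upper half-plane.
\end{lemma}

\begin{proof}
The component $O$ of $\{z\in\Omega:v>\eta\}$ containing $z_0$ is bounded and misses $E$. By the maximum principle, $\partial O$ contains a point $\zeta\in\partial\Omega$ with $v(\zeta)>\eta$. On $\partial\Omega$ we have $w=1$. Moreover $g(-\ell+iy)$ increases with $|y|$, because up to a constant $g(z)$ is an average of $\log|z-x|$ over $x\in E$. Hence $v>\eta$ near the segment from $\zeta$ to $-\ell$, and $O$ meets $(-\ell,0)$. Join $z_0$ to such a point within $O$. Since $v(\bar z)=v(z)$, we may reflect the parts of the path below the real axis and then move it slightly upwards.
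\end{proof}

If $z_0>e_+$ is real, this path and its mirror image form a closed contour which winds once around $[0,z_0)$ and does not wind around $(z_0,\infty)$.

The next lemma is the main estimate. The two-constants theorem alone would give a bound involving the harmonic measure of $\Omega\setminus J$. Positivity of the competing measure lets us replace $J$ by the smaller set $E$, and this is what makes the constants sharp.

\begin{lemma}\label{le:pos}
Let $\psi_m$ be probability measures on $J$. Put $\sigma_m=\psi_m-\psi$ and $F_m(z)=\int(z-x)^{-1}\sigma_m(dx)$. Suppose that $|F_m|\le e^{-m+o(m)}$ locally uniformly in $\{\re z<-\ell\}$. Then
\begin{equation}\label{F}
|F_m|\le e^{-mw+o(m)}\quad\text{locally uniformly in }\Omega\setminus J.
\end{equation}
Further, if $n/m\to2c$ with $0<c<c_*$, then uniformly over real polynomials $P$ of degree at most $n$,
\begin{equation}\label{form}
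\Big|\int x^lP^2d\sigma_m\Big|\le e^{-2m\rho(c)+o(m)}\int x^lP^2d\psi,\qquad l=0,1.
\end{equation}
\end{lemma}

\begin{proof}
Let $f=r_{m/2}^2$ and $\delta>0$. Choose a rectangular contour $\Gamma$ in $\{\re z<-\ell\}$ which surrounds $J^*$ and on which $w\le1+\delta$. Then $|fF_m|\le e^{\delta m+o(m)}$ on $\Gamma$. Outside $\Gamma$,
\[
f(z)=f(\infty)+\frac1{2\pi i}\oint_\Gamma\frac{f(\zeta)}{z-\zeta}d\zeta .
\]
As $\sigma_m$ has total mass zero, this yields $\int f\,d\sigma_m=-\frac1{2\pi i}\oint_\Gamma fF_m\,d\zeta$. Since $f\ge0$ on $J$ and $\psi_m\geq 0$, Lemma~\ref{le:rat}(i) gives
\[
\int f\,d|\sigma_m|\le\int f\,d\sigma_m+2\int f\,d\psi\le e^{\delta m+o(m)}.
\]
The same representation of $f$ shows that, for $z\in\Omega\setminus J$,
\[
f(z)F_m(z)=\int\frac{f(x)}{z-x}\sigma_m(dx)+\frac1{2\pi i}\oint_\Gamma\frac{f(\zeta)F_m(\zeta)}{z-\zeta}d\zeta .
\]
Both terms on the right are at most $e^{\delta m+o(m)}$ in modulus, while $|f|=e^{mw+o(m)}$. Since $\delta$ is arbitrary, \eqref{F} follows.

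For \eqref{form}, take $0<\eta<2\rho(c)$ and a real $z_0>R$ with $v(z_0)>\eta$. Along the contour supplied by Lemma~\ref{le:path},
\[
\int x^lP^2d\sigma_m=\frac1{2\pi i}\oint z^lP(z)^2F_m(z)dz .
\]
By \eqref{BW} and \eqref{F}, the integrand is bounded by $e^{-mv(z)+o(m)}\int x^lP^2d\psi$, and $v>\eta$ on the contour. Let $\eta\uparrow2\rho(c)$.
\end{proof}

We now build a confidence set from the gaps $T_1,\dots,T_{N+1}$. Let
\[
G_N(s,t)=\frac1N\sum_{k=1}^N\mathbf 1\{T_k>s,\ T_{k+1}>t\},
\]
and define
\[
\mathcal C_N=\Big\{\tilde Q\in\mathcal P:\ \int_0^{\log^2N}\!\!\int_0^1\frac{(G_N(s,t)-\tilde G(s,t))^2}{\tilde G(0,t)}\,ds\,dt\le\frac{\log^3N}N\Big\}.
\]
This set uses only the gaps and the bounds $b$ and $R$.

\begin{theorem}\label{th:up}
{\rm(i)} $\sup_{Q\in\mathcal P}P_Q(Q\notin\mathcal C_N)=O(1/\log N)$.

{\rm(ii)} Let $Q$ satisfy {\rm(C)} and let $0<c<c_*$. On the event $\{Q\in\mathcal C_N\}$,
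\[
\sup_{\tilde Q\in\mathcal C_N}D_{c\log N}(Q,\tilde Q)\le N^{-\rho(c)+o(1)},
\]
where the term $o(1)$ is non-random.
\end{theorem}

\begin{proof}
(i) Fix $s,t$ and let $W_k=\mathbf 1\{T_k>s,T_{k+1}>t\}$. All covariances of these variables are bounded in modulus by $G(0,t)$. Let $\chi$ be the second eigenvalue of the two-state chain $(I_k)$. The Markov renewal property gives $\Cov(W_1,W_{1+j})=\chi^{j-2}\Cov(W_1,W_3)$ for $j\ge2$. The chain moves from $0$ to $1$ with probability at least $\beta/(\lambda_0+\beta)\ge1/(1+bR)$. So the partial sums of $\sum_j\chi^j$ are bounded by $2(1+bR)$. Hence
\[
E_Q\big(G_N(s,t)-G(s,t)\big)^2\le\const\cdot G(0,t)/N
\]
uniformly on $\mathcal P$, and Markov's inequality proves (i).

(ii) If $Q$ and $\tilde Q$ both belong to $\mathcal C_N$, then
\begin{equation}\label{close}
\int_0^{\log^2N}\!\!\int_0^1\frac{(\tilde G(s,t)-G(s,t))^2}{\tilde G(0,t)+G(0,t)}\,ds\,dt\le\frac{4\log^3N}N .
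\end{equation}
It suffices to prove the bound for an arbitrary non-random sequence $\tilde Q=\tilde Q_N\in\mathcal P$ satisfying \eqref{close}.

By \eqref{close}, the norm of $\tilde G-G$ in $L^2([0,1]^2)$ is at most $N^{-1/2+o(1)}$. Its derivatives of each order are bounded uniformly on $\mathcal P$, since the rates are. For every $\delta\in(0,1)$ there is $j$ such that the Gagliardo--Nirenberg inequality $\|f\|_{C^2}\le\const\cdot\|f\|_{L^2}^{1-\delta}\|f\|_{C^j}^\delta$ holds on the square. Thus Lemma~\ref{le:stab} applies with $\varepsilon\le N^{-1/2+o(1)}$.

We claim that if $0<r<\theta$ and
\begin{equation}\label{tail}
\tilde S_i(t)\le\const\cdot e^{-rt}\quad\text{for }i=0,1,\ t\ge0\text{ and all large }N,
\end{equation}
then
\begin{equation}\label{pi}
|\tilde\pi_{0,0}-\hat\pi_{0,0}|\le N^{-1/2+o(1)}\quad\text{locally uniformly in }\{\re u>\gamma-r/2\}.
\end{equation}
Indeed, \eqref{close} and \eqref{tail} give $\int_0^\infty\int_0^1(\tilde G-G)^2e^{rt}ds\,dt\le N^{-1+o(1)}$, the range $t>\log^2N$ being negligible. By \eqref{B}, also $\int_0^\infty(\tilde S_i-S_i)^2e^{rt}dt\le N^{-1+o(1)}$. The Cauchy--Schwarz inequality and the bound on $\tilde\gamma-\gamma$ now give $|\tilde Y_i-Y_i|\le N^{-1/2+o(1)}$, locally uniformly in the stated half-plane. By \eqref{inv}, the estimate \eqref{pi} holds away from the zeros of the bracket for $Q$. These zeros are isolated, so the maximum principle proves the claim.

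Condition \eqref{tail} always holds with $r=1/(2b)$. So \eqref{pi} shows that $\tilde\psi\to\psi$ weakly. By \eqref{KM}, $\tilde\Pi(u)\tilde A\to\hat\Pi(u)A$ for every $u>0$. Lemma~\ref{le:res} then shows that $\tilde Y(u)$ stays bounded for large $N$, for each $u>\gamma-\theta$. Since $\tilde S_i$ is decreasing, \eqref{tail} follows for every $r<\theta$. Therefore \eqref{pi} holds locally uniformly in $\{\re u>\ell\}$.

Apply Lemma~\ref{le:pos} with $m=\frac12\log N$, $\psi_m=\tilde\psi$ and $n=\lfloor c\log N\rfloor$. Its hypothesis holds because $F_m(-u)=\hat\pi_{0,0}(u)-\tilde\pi_{0,0}(u)$. By \eqref{form}, $|\tilde\nu_j/\nu_j-1|\le N^{-\rho(c)+o(1)}$ for all $j\le2n+1$. Formula \eqref{nu} gives the required bound for the birth and death rates. For $\alpha$ and $\beta$ it follows from Lemma~\ref{le:stab}, as $\rho(c)<1/2$.
\end{proof}

We next show that neither the depth nor the exponent can be improved, even if the types are recorded and $\alpha,\beta$ are known. The idea is to put a small atom into $\psi$ at $R$ and to conceal it by a slight change of $\psi$ on its own support.

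\begin{theorem}\label{th:low}
Let $Q$ satisfy {\rm(C)}. There are models $Q_N\in\mathcal P$, with the same $\alpha$ and $\beta$ as $Q$, such that the following hold.

{\rm(i)} The total variation distance between the laws of $(I_0,T_1,I_1,\dots,T_{N+1},I_{N+1})$ under $Q$ and under $Q_N$ tends to $0$.

{\rm(ii)} For $c>c_*$, \ $\liminf_ND_{c\log N}(Q,Q_N)\ge\frac12\log(1+\tanh^2g(R))>0$.

{\rm(iii)} For $0<c<c_*$, \ $D_{c\log N}(Q,Q_N)=N^{-\rho(c)+o(1)}$.
\end{theorem}

\begin{proof}
Let $f_m\in\mathcal R_m$ be the normalized reproducing kernel at $R$. Thus $f_m$ is real, $\|f_m\|=1$, $f_m(R)>0$, and
\begin{equation}\label{rep}
\int ff_m\,d\psi=f(R)/f_m(R),\qquad f\in\mathcal R_m.
\end{equation}
Define
\[
\eta_m=\frac1{m\sup_{\supp\psi}|f_m|},\qquad \omega_m=\frac{\eta_m}{f_m(R)},\qquad \psi_m=(1-\eta_mf_m)\psi+\omega_m\delta_R .
\]
By \eqref{rep}, $f_m(R)\ge|r_m(R)|/\|r_m\|$. So Lemma~\ref{le:rat} gives
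\begin{equation}\label{omega}
\eta_m=e^{o(m)},\qquad \omega_m=e^{-mw(R)+o(m)} .
\end{equation}
Again by \eqref{rep}, the measure $\sigma_m=\psi_m-\psi$ annihilates $\mathcal R_m$, and in particular $1,x,x^2$. For $m>1$, therefore, $\psi_m$ is a probability measure on $J$ with infinite support. Together with $\alpha,\beta$ it defines a model $\tilde Q\in\mathcal P$, with $\tilde\lambda_0=\lambda_0$ and $\tilde\mu_1=\mu_1$.

Let $F_m$ be as in Lemma~\ref{le:pos}. As a function of $x$, the quotient $(z^3r_m(z)-x^3r_m(x))/(z-x)$ belongs to $\mathcal R_m$. Hence
\[
z^3r_m(z)F_m(z)=\int\frac{x^3r_m(x)}{z-x}\sigma_m(dx).
\]
Moreover $\int|r_m|\,d|\sigma_m|\le2\eta_m\|r_m\|\le e^{o(m)}$. By Lemma~\ref{le:rat},
\begin{align}
|F_m(z)|&\le e^{-m+o(m)}|z|^{-4}&&\text{uniformly for }\re z\le-\ell,\label{left}\\
|F_m(z)|&\le e^{-mw(z)+o(m)}&&\text{locally uniformly in }\Omega\setminus(\supp\psi\cup\{0,R\}).\label{right}
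\end{align}

\emph{Proof of {\rm(i)}.} Since $\sigma_m$ annihilates $1$ and $x$, formula \eqref{KM} gives $\tilde\Pi(u)-\hat\Pi(u)=-V(-u)F_m(-u)$. On the line $\re u=\ell$, this has norm at most $e^{-m+o(m)}|u|^{-2}$ by \eqref{left}. On that line $\hat\Pi(u)$ and $\tilde\Pi(u)$ are dominated entrywise by their values at $\ell$. The matrix $\hat\Pi(\ell)A$ has spectral radius less than $1$, because $\ell>\gamma-\theta$. So for large $m$ the inverses in \eqref{YPhi} are uniformly bounded on the line, for both models. It follows that $\tilde Y-Y$ and $\tilde\Phi-\Phi$ are also at most $e^{-m+o(m)}|u|^{-2}$ there. Laplace inversion and \eqref{dens} give
\begin{equation}\label{dd}
|\tilde d_{j,i}(t)-d_{j,i}(t)|\le e^{-m+o(m)}e^{-\theta t/2},\qquad t>0,\quad j,i\in\{0,1\}.
\end{equation}

Next we check that for each $\delta>0$ there is $c_\delta>0$ with
\begin{equation}\label{dlow}
d_{j,i}(t)\ge c_\delta(t\wedge1)e^{-(\theta+\delta)t}.
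\end{equation}
For $t\le1$, use $d_{j,i}\ge\alpha_ih_{j,1-i}$. For $t\geq1$, boundedness of the rates gives $d_{j,i}(t)\ge\const\cdot S_j(t-1)$. If $\theta=\gamma$, it remains to use $S_j(t)\ge e^{-\gamma t}$. If $\theta<\gamma$, use $S_j\ge h_{j,j}$. The limit of $t^{-1}\log h_{j,j}(t)$ exists by supermultiplicativity, and it is at least $-\theta$ because $\Phi_{j,j}(u)=\infty$ for $0<u<\gamma-\theta$.

For positive $d,\tilde d$ and $0<s<1$,
\[
\big(\sqrt{\tilde d}-\sqrt d\big)^2\le\min\big\{|\tilde d-d|,\ |\tilde d-d|^2/d\big\}\le|\tilde d-d|^{1+s}d^{-s}.
\]
Insert \eqref{dd} and \eqref{dlow}, with $\delta$ so small that $s(\theta+\delta)<(1+s)\theta/2$. The resulting bound is integrable in $t$. As $s<1$ is arbitrary,
\[
\mathcal H_m:=\max_{j=0,1}\sum_{i=0,1}\int_0^\infty\Big(\sqrt{\tilde d_{j,i}}-\sqrt{d_{j,i}}\Big)^2dt\le e^{-2m+o(m)} .
\]
We can therefore choose $m=m(N)\sim\frac12\log N$ with $N\mathcal H_m\to0$. Let $Q_N$ be the corresponding model $\tilde Q$. Integrating out one pair $(T_k,I_k)$ at a time shows that the Hellinger affinity of the two laws in (i) is at least
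\[
\Big(\sum_j\sqrt{\xi_j\tilde\xi_j}\Big)(1-\mathcal H_m/2)^{N+1}.
\]
By \eqref{dd}, $\tilde\xi\to\xi$. The affinity thus tends to $1$, which proves (i).

\emph{Proof of {\rm(ii)}.} Let $Z_n=\sum_{j\le n}p_j(R)^2$. The Gram determinant of $p_0,\dots,p_n$ for the measure $\psi+\omega_m\delta_R$ is $1+\omega_mZ_n$. The density of $\psi_m$ with respect to this measure lies between $1-1/m$ and $1+1/m$. Hence, uniformly in $n\geq1$,
\[
\frac{\tilde\nu_{2n}}{\nu_{2n}}=\big(1+O(1/m)\big)\frac{1+\omega_mZ_n}{1+\omega_mZ_{n-1}} .
\]
By \eqref{ratio}, $Z_{n+1}/Z_n\to q:=e^{2g(R)}$. Let $n$ be the first index with $y:=\omega_mZ_n\ge1$. Then $y\le q+o(1)$, and $n\sim c_*\log N$ by \eqref{omega}. From \eqref{nu},
\[
\frac{\tilde\lambda_n\tilde\mu_{n+1}}{\lambda_n\mu_{n+1}}=\frac{(1+qy)(1+y/q)}{(1+y)^2}+o(1)\ge1+\Big(\frac{q-1}{q+1}\Big)^2+o(1).
\]
Since $(q-1)/(q+1)=\tanh g(R)$, this proves (ii).

\emph{Proof of {\rm(iii)}.} Let $n=\lfloor c\log N\rfloor$. By \eqref{left}, Lemma~\ref{le:pos} applies. With \eqref{nu} it gives the upper bound. It also shows that the matrix $\Sigma=(\int p_ip_j\,d\sigma_m)_{i,j\le n}$ has operator norm at most $N^{-\rho(c)+o(1)}$. Thus
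\[
\frac{\tilde\nu_{2n}}{\nu_{2n}}=\frac1{((I+\Sigma)^{-1})_{n,n}}=1+\Sigma_{n,n}+O\big(N^{-2\rho(c)+o(1)}\big).
\]
As $|\log(\tilde\nu_{2n}/\nu_{2n})|\le2nD_n(Q,Q_N)$, it is enough to prove
\begin{equation}\label{goal}
|\Sigma_{n,n}|\ge N^{-\rho(c)+o(1)}.
\end{equation}
Let $v=w-4cg$. We have $v(R)>0=v(e_+)$, and $w'/g'$ decreases to $0$ with negative derivative. So $v$ has exactly one critical point $x_c$ in $(e_+,\infty)$, and $v''(x_c)<0$. The equality $x_c=R$ holds for at most one $c$. For that value the lower bound in (iii) follows from smaller values of $c$, since $D_n$ increases with $n$ and $\rho$ is continuous. Two cases remain.

Suppose first that $x_c<R$, so that $2\rho(c)=v(R)$. Choose a real $z_0<R$ exceeding both $x_c$ and $\max\supp\psi$. Then $v(z_0)>v(R)$. Lemma~\ref{le:path} gives a contour through $z_0$ on which $v>v(R)+\delta$ for some $\delta>0$, and
\[
\Sigma_{n,n}=\omega_mp_n(R)^2+\frac1{2\pi i}\oint p_n^2F_m\,dz .
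\]
The first term is $e^{-mv(R)+o(m)}$ by \eqref{ratio} and \eqref{omega}. The second is exponentially smaller by \eqref{BW} and \eqref{right}. This proves \eqref{goal}.

Suppose now that $x_c>R$, so that $2\rho(c)=v(x_c)$. Since $\sigma_m$ has mass zero,
\[
(z-R)F_m(z)=\eta_m\int\frac{(R-x)f_m(x)}{z-x}\psi(dx).
\]
The function $x\mapsto(R-x)(f_m(z)-f_m(x))/(z-x)$ belongs to $\mathcal R_m$ and vanishes at $R$. By \eqref{rep} it is orthogonal to $f_m$, and so
\[
(z-R)f_m(z)F_m(z)=\eta_m\int\frac{(R-x)f_m(x)^2}{z-x}\psi(dx).
\]
Fix a closed disc centred at $x_c$ and contained in $\{\re z>R\}$. On this disc the real part of the last integral is bounded below by a positive constant, because $\max\supp\psi<R$. By Lemma~\ref{le:rat}(iii), $|F_m|\ge e^{-mw+o(m)}$ there.

In view of \eqref{ratio} and \eqref{right}, we can write $p_n^2F_m=\pm e^{-mv_m}$ on the disc, where $v_m$ is analytic, real on the real axis, and $\re v_m\to v$ uniformly. Inside the disc, $v_m$ and its derivatives then converge to the analytic continuation of $v|_{\mathbb R}$ and its derivatives. So $v_m$ has a real critical point $x_m\to x_c$, and
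\[
v_m(x_m+it)=v_m(x_m)+\tfrac12|v_m''(x_m)|t^2+O(|t|^3),
\]
uniformly for large $m$. For a small fixed $\delta>0$, Laplace's method gives
\[
\Big|\int_{x_m-i\delta}^{x_m+i\delta}p_n^2F_m\,dz\Big|\sim e^{-mv_m(x_m)}\sqrt{\frac{2\pi}{m|v''(x_c)|}}=e^{-mv(x_c)+o(m)} .
\]
Also $v(x_c+i\delta)>v(x_c)$. Continue the segment from $x_m+i\delta$ to $x_c+i\delta$, then along a path from Lemma~\ref{le:path} with $v(x_c)<\eta<v(x_c+i\delta)$, and symmetrically below the real axis. The resulting contour winds once around $J$, so the integral of $p_n^2F_m$ along it is $2\pi i\,\Sigma_{n,n}$. The added parts contribute at most $e^{-m\eta+o(m)}$, which is exponentially smaller than the contribution of the segment. This proves \eqref{goal} and the theorem.
\end{proof}

\begin{remark}
Take any confidence set, based on times and types, whose coverage probability tends to $1$ uniformly on $\mathcal P$. By Theorem~\ref{th:low}(i), under $Q$ it contains both $Q$ and $Q_N$ with probability tending to $1$. Its diameter in $D_{c\log N}$ is therefore at least $N^{-\rho(c)+o(1)}$ for $c<c_*$, and stays away from $0$ for $c>c_*$. So the single set $\mathcal C_N$, which ignores the types, attains the optimal depth and exponent at every model satisfying (C). Since $\rho(0+)=1/2$, it locates each fixed rate of such a model to within $N^{-1/2+o(1)}$. We have not determined the optimal depth for rates that do not converge.
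\end{remark}

We end with a bound on $c_*$ that does not depend on the model, and with the case of the $M/M/1$ queue.

\begin{corollary}
{\rm(i)} For every model satisfying {\rm(C)},
\[
c_*<\frac1{4K\sqrt{2(1+\mathsf k)}}<\frac1{2\sqrt2\,\pi}.
\]

{\rm(ii)} If $\lambda_n=\lambda$ $(n\ge0)$, $\mu_n=\mu$ $(n\ge1)$ and $\alpha,\beta\in[1/b,b]$, then {\rm(C)} holds for every $R>e_+$, and
\[
\lim_{R\downarrow e_+}c_*=\frac1{4K\sqrt{2(1+\mathsf k)}}.
\]
When $\lambda=\mu$ and $\gamma\to0$ (with $b$ enlarged accordingly), this limit tends to $1/(2\sqrt2\pi)$. Thus the last constant in {\rm(i)} is best possible.
\end{corollary}

\begin{proof}
The ratio $w/g$ is strictly decreasing, and its limit at $e_+$ is
\[
\lim_{x\downarrow e_+}\frac{w'(x)}{g'(x)}=\frac{e_++\ell}{K\sqrt{(e_++e_-+2\ell)(2e_++2\ell)}}=\frac1{K\sqrt{2(1+\mathsf k)}} .
\]
Since $K>\pi/2$, this proves (i). For constant rates $\supp\psi\subset E\cup\{0\}$, which gives (C) and the limit in (ii). If $\lambda=\mu$, then $\mathsf k=\ell/(4\lambda+\ell)$ with $0<\ell<\gamma$. So $\mathsf k\to0$ and $K\to\pi/2$ as $\gamma\to0$.
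\end{proof}

\begin{thebibliography}{99}\small

\bibitem{BC} Bal, G. and Chou, T. (2004). On the reconstruction of diffusions from first-exit time distributions. \emph{Inverse Problems} \textbf{20}, 1053--1065.

\bibitem{BGR} Brockwell, P. J., Gani, J. and Resnick, S. I. (1982). Birth, immigration and catastrophe processes. \emph{Adv. Appl. Prob.} \textbf{14}, 709--731.

\bibitem{BG} Brown, H. J. and Grabovsky, Y. (2024). On feasibility of extrapolation of completely monotone functions. arXiv:2401.15178.

\bibitem{Ch} Chihara, T. S. (1978). \emph{An Introduction to Orthogonal Polynomials}. Gordon and Breach, New York.

\bibitem{PGM} de la Pe\~na, V., Gzyl, H. and McDonald, P. (2008). Hitting time and inverse problems for Markov chains. \emph{J. Appl. Prob.} \textbf{45}, 640--649.

\bibitem{DGNR} Di Crescenzo, A., Giorno, V., Nobile, A. G. and Ricciardi, L. M. (2008). A note on birth-death processes with catastrophes. \emph{Statist. Probab. Lett.} \textbf{78}, 2248--2257.

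\bibitem{EF} Economou, A. and Fakinos, D. (2003). A continuous-time Markov chain under the influence of a regulating point process and applications in stochastic models with catastrophes. \emph{European J. Oper. Res.} \textbf{149}, 625--640.

\bibitem{KM} Karlin, S. and McGregor, J. L. (1957). The differential equations of birth-and-death processes, and the Stieltjes moment problem. \emph{Trans. Amer. Math. Soc.} \textbf{85}, 489--546.

\bibitem{KP} Kataria, K. K. and Pote, R. B. (2026). On time-changed birth-death processes with catastrophes. arXiv:2602.07500.

\bibitem{Li} Li, J. (2024). Birth-death processes with two-type catastrophes. arXiv:2404.04984.

\bibitem{Ne} Nevai, P. (1979). \emph{Orthogonal Polynomials}. Mem. Amer. Math. Soc. \textbf{18}, no. 213.

\bibitem{NV} Newton, T. and Vega Coso, J. A. (2026). Exit-pair rigidity, neutral restart laws, and inverse reconstruction in one dimension. arXiv:2611.27853.

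\bibitem{RLW} Ram\'irez-Cobo, P., Lillo, R. E. and Wiper, M. P. (2010). Nonidentifiability of the two-state Markovian arrival process. \emph{J. Appl. Prob.} \textbf{47}, 630--649.

\bibitem{Ry} Ryd\'en, T. (1996). On identifiability and order of continuous-time aggregated Markov chains, Markov-modulated Poisson processes, and phase-type distributions. \emph{J. Appl. Prob.} \textbf{33}, 640--653.

\bibitem{ST} Saff, E. B. and Totik, V. (1997). \emph{Logarithmic Potentials with External Fields}. Springer, Berlin.

\bibitem{StT} Stahl, H. and Totik, V. (1992). \emph{General Orthogonal Polynomials}. Cambridge University Press.

\bibitem{Tr} Trefethen, L. N. (2020). Quantifying the ill-conditioning of analytic continuation. \emph{BIT} \textbf{60}, 901--915.

\bibitem{Ts} Tsybakov, A. B. (2009). \emph{Introduction to Nonparametric Estimation}. Springer, New York.

\bibitem{YY} Yamato, K. and Yano, K. (2024). Reproduction of initial distributions from the first hitting time distribution for birth-and-death processes. \emph{Bernoulli} \textbf{30}, 936--960.

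\end{thebibliography}

\end{document}
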